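# A3C under Markovian Sampling and Arbitrary Delays: Linear Speedup and Near-Optimal Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The asynchronous advantage actor-critic (A3C) algorithm lets $N$ workers update a shared policy without waiting for each other. Shen, Zhang, Hong and Chen proved that, with i.i.d. sampling, it reaches an $\epsilon$-stationary point using $\mathcal O(\epsilon^{-2.5}/N)$ samples per worker. They left linear speedup under Markovian sampling open. We prove this speedup and improve the rate. Under Markovian sampling, A3C needs $\mathcal O(\epsilon^{-2}/N+\epsilon^{-1})$ samples per worker when delays are $\mathcal O(N)$, and $\mathcal O(\epsilon^{-2}/N+\epsilon^{-1.5})$ when delays are arbitrary. With a softmax actor and a tabular critic, the last iterate is globally $\epsilon$-optimal with high probability after $\widetilde{\mathcal O}(\epsilon^{-2}/N+\epsilon^{-1})$ samples per worker, under arbitrary delays. The constants in this bound are polynomial, and its leading term is optimal in $\epsilon$ and $N$ up to logarithms.

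## 1 Introduction

Large reinforcement learning (RL) systems collect data from many simulators at once. In A3C (Mnih et al., 2016), each worker reads a shared actor and critic, advances its own simulator, and writes back an update. The updates are stale, and each simulator is driven by a sequence of stale policies. The benefit of parallelism is measured by

$$\mathrm{Speedup}(N)=\frac{\text{samples needed by a single worker}}{\text{average samples needed by each of }N\text{ workers}},$$

which is called linear when it is of order $N$.

Shen et al. (2020) gave the first finite-time analysis of A3C. They obtained linear speedup for i.i.d. samples, bounded delays and $N=\mathcal O(\epsilon^{-1/2})$. For Markovian samples, their bound gets worse as workers are added. We ask three questions. **Q1)** Does linear speedup hold under Markovian sampling? **Q2)** How many workers, and how much delay, can A3C tolerate? **Q3)** Can it find a globally optimal policy at the statistically optimal rate?

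### 1.1 Related works

**Policy gradient and global convergence.** Agarwal et al. (2021) showed that approximate stationary points of the log-barrier softmax objective are nearly optimal. With stochastic gradients this gives $\widetilde{\mathcal O}(\epsilon^{-6})$ samples (Yuan et al., 2022). Our global analysis uses the non-uniform smoothness of softmax policies observed by Mei et al. (2021).

**Analysis of actor-critic (AC).** For one worker, single-timescale AC reaches stationarity with $\mathcal O(\epsilon^{-2})$ i.i.d. samples (Chen et al., 2021; Olshevsky and Gharesifard, 2023) or $\widetilde{\mathcal O}(\epsilon^{-2})$ Markovian samples (Chen and Zhao, 2023). From these works we borrow the use of a smooth critic target and the small-gain argument.

For global optimality with one worker, Kumar et al. (2024) obtained $\mathcal O(\epsilon^{-3})$. Kumar et al. (2026) reached $\mathcal O(\epsilon^{-2})$ by adding recursive momentum and a sample buffer. Neither treats Markovian sampling. Hamza and Chen (2026) proved $\widetilde{\mathcal O}(\epsilon^{-2})$ on a Markovian trajectory, under a weaker exploration assumption than ours. They use a fixed behavior policy and a natural-gradient or policy-iteration actor. Labbi et al. (2026) obtained fast rates for the entropy-regularized value. The idea that a fast actor and a slow critic imitate value iteration is due to Bhatnagar et al. (2023), and Panda and Bhatnagar (2024) gave finite-time stationarity bounds for such a scheme.

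**Parallel and distributed RL.** Linear speedup under Markovian sampling is known for federated TD learning and Q-learning (Khodadadian et al., 2022), and for delay-adaptive stochastic approximation with a fixed sampling chain (Dal Fabbro et al., 2024). Zhu and Gong (2024) and Wang et al. (2026) study federated AC methods that operate in communication rounds. Su et al. (2026) analyze an asynchronous version of PPO. The closest global result with asynchronous speedup is that of Lan et al. (2024). Their delay-adaptive policy gradient method handles general parameterizations and needs $\mathcal O(\epsilon^{-2.5}/N)$ trajectories per worker.

**Asynchronous stochastic optimization.** Mishchenko et al. (2022) and Koloskova et al. (2022) analyzed asynchronous SGD with independent noise through perturbed iterates (Mania et al., 2017). Our stationarity bound has the same form as the constant-step-size bounds of Koloskova et al. We combine perturbed iterates with the classical Poisson-equation and martingale decompositions of Markov noise (Benveniste et al., 1990).

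### 1.2 This work

**Our contributions.** We keep the A3C update analyzed by Shen et al. and change only its tuning.

**c1)** We prove linear speedup under Markovian sampling, with total sample complexity $\mathcal O(\epsilon^{-2})$ and no logarithmic factor.

**c2)** The speedup holds for $N=\mathcal O(\epsilon^{-1})$ when delays are $\mathcal O(N)$, and for $N=\mathcal O(\epsilon^{-1/2})$ with no bound on delays.

**c3)** In the tabular case, we prove last-iterate global optimality with $\widetilde{\mathcal O}(\epsilon^{-2}+N\epsilon^{-1})$ samples in total, under arbitrary delays. To our knowledge, this is the first such rate for an asynchronous policy gradient method. For the plain on-policy softmax gradient update it appears to be new even when $N=1$.

The table omits logarithms and approximation errors.

| Result | Criterion | Sampling | Delays | Samples per worker |
|---|---|---|---|---|
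| Shen et al. | stationary | i.i.d. | $\mathcal O(N)$ | $\epsilon^{-2.5}/N$ |
| Shen et al. | stationary | Markovian | $\mathcal O(N)$ | $N^{1.5}\epsilon^{-2.5}$ |
| **Theorem 2** | stationary | Markovian | $\mathcal O(N)$ | $\epsilon^{-2}/N+\epsilon^{-1}$ |
| **Theorem 2** | stationary | Markovian | arbitrary | $\epsilon^{-2}/N+\epsilon^{-1.5}$ |
| Shen et al. | global | i.i.d. | $\mathcal O(N)$ | $\epsilon^{-7.5}/N$ |
| Lan et al. | global | trajectories | heterogeneous | $\epsilon^{-2.5}/N$ |
| **Theorem 3** | global, tabular | Markovian | arbitrary | $\epsilon^{-2}/N+\epsilon^{-1}$ |

**Technical challenges.**

*Markov noise with stale policies.* Waiting for each local chain to mix costs a term linear in the delay, which destroys the speedup. We move the noise of all workers into one telescoping term. The remaining errors then enter only through their squares.

*Going beyond gradient domination.* Converting a gradient-norm bound into an optimality bound loses several powers of $\epsilon$. We instead show, along each sample path, that the log barrier keeps the actor nearly greedy with respect to a slow critic. The critic then contracts as in value iteration.

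## 2 Preliminaries

### 2.1 Markov decision process and policy gradient

Consider an MDP with measurable state space $\mathcal S$, finite action space $\mathcal A$, kernel $\mathcal P$, rewards $|r(s,a,s')|\le1$, discount $\gamma\in[0,1)$ and initial distribution $\eta$. Put $H=1/(1-\gamma)$. Let $V_\pi,Q_\pi$ be the value functions of a policy $\pi$, and let $V^*$ be the optimal value function. Unmarked vector norms are Euclidean.

A policy $\pi_\theta$, $\theta\in\mathbb R^d$, has state kernel $P_\theta$, stationary distribution $\mu_\theta$, and visitation measure $d_\theta=(1-\gamma)\eta(I-\gamma P_\theta)^{-1}$. The measure $d_\theta$ is stationary for the restart kernel $\hat{\mathcal P}=\gamma\mathcal P+(1-\gamma)\eta$ under $\pi_\theta$.

Given priors $\eta_p,\pi_p$ and $\lambda\in[0,1]$, the objective is $J_\lambda=J+\lambda R$, where

$$J(\theta)=(1-\gamma)\mathbb E_{s\sim\eta}V_{\pi_\theta}(s),\qquad R(\theta)=-\mathbb E_{s\sim\eta_p}D_{KL}\big(\pi_p(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big).$$

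With $\psi_\theta=\nabla\log\pi_\theta$, we have $\nabla R=\mathbb E_{\eta_p\otimes\pi_p}\psi_\theta$. The policy gradient theorem gives $\nabla J=\mathbb E_{d_\theta\otimes\pi_\theta}[(Q_{\pi_\theta}-V_{\pi_\theta})\psi_\theta]$.

### 2.2 Actor-critic with value function approximation

The critic estimates $V_{\pi_\theta}(s)$ by $\phi(s)^\top\omega$. For a transition $x=(s,a,s')$, its TD error is

$$\hat\delta(x,\omega)=r(x)+\gamma\phi(s')^\top\omega-\phi(s)^\top\omega .$$

With $x\sim\mu_\theta\otimes\pi_\theta\otimes\mathcal P$, define $\mathbf A_\theta=\mathbb E[\phi(s)(\gamma\phi(s')-\phi(s))^\top]$ and $\mathbf b_\theta=\mathbb E[r(x)\phi(s)]$.

**Assumption 1.** $\|\phi(s)\|\le1$ for all $s$. There is $c_A>0$ with $v^\top\mathbf A_\theta v\le-c_A\|v\|^2$ for all $v$ and $\theta$.

The TD target $\omega^*_\theta=-\mathbf A_\theta^{-1}\mathbf b_\theta$ then satisfies $\|\omega_\theta^*\|\le1/c_A$. The approximation error is

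$$\epsilon_{\rm app}=\sup_\theta\big(\mathbb E_{s\sim d_\theta}|V_{\pi_\theta}(s)-\phi(s)^\top\omega^*_\theta|^2\big)^{1/2}.$$

Shen et al. write this quantity with $\mu_\theta$, but apply it to actor samples drawn from $d_\theta$. We therefore define it with $d_\theta$.

## 3 A3C Implementation

The shared memory holds $z=(\theta,\omega)$. Each worker keeps a local state $y=(s,\hat s)$, whose components are initially drawn from $\eta$. Let $\Pi$ be the projection onto the ball of radius $R_\omega$.

**Algorithm 1 (A3C, repeated by each worker).**

1. Read $(\theta,\omega)$.
2. Using $\pi_\theta$ and $\mathcal P$, draw transitions $x=(s,a,s')$ and $\hat x=(\hat s,\hat a,\hat s')$. Draw $x^p\sim\eta_p\otimes\pi_p$.
3. Set $s\leftarrow s'$. With probability $\gamma$ set $\hat s\leftarrow\hat s'$, and otherwise draw $\hat s\sim\eta$.
4. From the samples of step 2, compute $G^\omega=\hat\delta(x,\omega)\phi(s)$ and $G^\theta=\hat\delta(\hat x,\omega)\psi_\theta(\hat s,\hat a)+\lambda\psi_\theta(x^p)$.
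5. Apply update (1) atomically.

This is Markovian sampling. Under i.i.d. sampling, step 2 starts from fresh states $s\sim\mu_\theta$ and $\hat s\sim d_\theta$.

**Algorithm flow.** Update $k\in\{0,\dots,K-1\}$ uses the increment $G_k=(G_k^\theta,G_k^\omega)$ of worker $n_k$:

$$\theta_{k+1}=\theta_k+\alpha G_k^\theta,\qquad \omega_{k+1}=\Pi(\omega_k+\beta G_k^\omega).\tag{1}$$

The schedule $(n_k)$ is any fixed sequence. Random schedules independent of the samples are covered by conditioning. As in Mishchenko et al. (2022), all workers start from $z_0$, and a worker reads immediately after it writes.

Thus $G_k$ is computed at $z_{\sigma(k)}$, where $\sigma(k)-1$ is the previous update of worker $n_k$, and $\sigma(k)=0$ if there is none. The delay is $\tau_k=k-\sigma(k)$. Let $K_0\in[N,\infty]$ be an upper bound on the delays. The value $K_0=\infty$ is allowed.

**Notation on samples.** Let $y_k$ and $y_k^+$ be the local state of worker $n_k$ before and after it generates $G_k$. Let $\mathcal F_k$ be generated by the initial states and all randomness of updates $0,\dots,k-1$, and write $\mathbb E_k=\mathbb E[\cdot|\mathcal F_k]$.

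Let $f(z,y)$ be the mean increment at parameters $z$ and local state $y$, so that $\mathbb E_kG_k=f(z_{\sigma(k)},y_k)$. Let $\bar f(z)$ be its average over $s\sim\mu_\theta$ and $\hat s\sim d_\theta$. Let $\mathcal K_\theta$ be the transition kernel of the local state, and put $\Gamma=\mathrm{diag}(\alpha I,\beta I)$. Under i.i.d. sampling, $f(z,y)=\bar f(z)$.

## 4 Convergence Analysis of A3C

### 4.1 Convergence with Markovian sampling

We use the policy and mixing conditions of Shen et al.

**Assumption 2.** Uniformly in $(s,a)$, the score $\psi_\theta(s,a)$ is bounded by $C_\psi$ and is $L_\psi$-Lipschitz in $\theta$.

**Assumption 3.** There are $\kappa\ge1$ and $\rho\in(0,1)$ with $\sup_s d_{TV}(P_\theta^t(s,\cdot),\mu_\theta)\le\kappa\rho^t$ for all $\theta$ and $t$.

The restart chain mixes at rate $\gamma^t$. We take $\rho\ge\gamma$, so that the same bound holds for it.

Fix $R_\omega\ge1+1/c_A$, $\|\omega_0\|\le R_\omega$, and $\theta_0$ with $R(\theta_0)$ finite. Constants in this subsection do not depend on $N$, $K$, $K_0$, $\lambda$ or the schedule. For $N\le K$, define

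$$\Lambda=\min\Big\{\frac{\sqrt{NK_0}}{K},\ \Big(\frac NK\Big)^{2/3}\Big\}.$$

**Theorem 1 (Critic convergence).** Under Assumptions 1–3, there are constants $c_1,c_2\in(0,1]$ with the following property. Run Algorithm 1 with Markovian or i.i.d. sampling, $\beta=c_2/(\sqrt K+K\Lambda)$ and $\alpha=c_1\beta$. Then

$$\frac1K\sum_{k<K}\mathbb E\|\omega_k-\omega^*_{\theta_k}\|^2=\mathcal O\big(K^{-1/2}+\Lambda+\epsilon_{\rm app}^2\big).$$

**Theorem 2 (Actor convergence).** In the setting of Theorem 1,

$$\frac1K\sum_{k<K}\mathbb E\|\nabla J_\lambda(\theta_k)\|^2=\mathcal O\big(K^{-1/2}+\Lambda+\epsilon_{\rm app}^2\big).$$

**Corollary 1 (Linear speedup).** Both averages are at most $\epsilon+\mathcal O(\epsilon_{\rm app}^2)$ after

$$K=\mathcal O\big(\epsilon^{-2}+\min\{\sqrt{NK_0}\,\epsilon^{-1},\ N\epsilon^{-3/2}\}\big)$$

updates. The average cost per worker is therefore $\mathcal O(\epsilon^{-2}/N)$ in each of these cases:

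- $K_0=\mathcal O(N)$ and $N=\mathcal O(\epsilon^{-1})$;
- the delays are arbitrary and $N=\mathcal O(\epsilon^{-1/2})$.

**Remark 1 (Comparison with the earlier bound).** For $K_0=\Theta(N)$, the Markovian bound of Shen et al. is $\widetilde{\mathcal O}(NK^{-2/5})+\mathcal O(\epsilon_{\rm app})$. Theorem 2 gives $\mathcal O(K^{-1/2}+N/K+\epsilon^2_{\rm app})$.

### 4.2 Global convergence with softmax policies

Now let $S=|\mathcal S|<\infty$ and $A=|\mathcal A|\ge2$. Take $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$ and uniform priors, and write $\lambda_0=\lambda/(SA)$.

For a linear critic that represents every $V_{\pi_\theta}$, we can insert Theorem 2 into the argument of Shen et al.

**Corollary 2.** In the setting of Theorem 1, suppose $\epsilon_{\rm app}=0$, $\eta>0$ and $\lambda>0$. Let $\pi^*$ be an optimal policy, with return $J^*$. Then

$$J^*-\frac1K\sum_{k<K}\mathbb EJ(\theta_k)\le\lambda H\|d_{\pi^*}/\eta\|_\infty+\mathcal O\big(\lambda^{-2}(K^{-1/2}+\Lambda)\big).$$

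This lowers their exponent from $7.5$ to $6$. For a tabular critic, a different argument reaches the exponent $2$. It replaces Assumptions 1–3 by one condition.

**Assumption 4.** Under every deterministic stationary policy, and for both $\mathcal P$ and $\hat{\mathcal P}$, the expected time to reach any state from any state is at most $t_{\rm hit}$.

For one-hot features and $\eta>0$, this follows from Assumptions 1 and 3. Indeed, Assumption 1 gives $\mu_\theta(s)\ge c_A$. Hence $P_\theta^{t_0}(s,s')\ge c_A/2$ once $\kappa\rho^{t_0}\le c_A/2$. This extends to deterministic policies by continuity, so we may take $t_{\rm hit}=\max\{2t_0/c_A,\ H/\min_s\eta(s)\}$.

Given $K$ and $\delta\in(0,1)$, define

$$B=2(t_{\rm hit}+1),\qquad \iota=\log\frac{8SAK}{\delta},\qquad L=\big\lceil2B(N+\sqrt{2K\iota})\big\rceil,$$

$$m_1=\lceil2H\iota\rceil,\qquad m_2=\lceil144HB\log(4H)\rceil,\qquad m=m_1(1+m_2),\qquad W=L\Big\lfloor\frac{K}{mL}\Big\rfloor,$$

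and choose

$$\alpha=\frac1{240AHL},\qquad\beta=\frac1{144HW},\qquad\lambda_0=\frac{2A\iota}{\alpha W}.\tag{2}$$

For $N\le\sqrt K$, up to logarithms and problem constants, $\alpha$ and $\lambda$ are of order $K^{-1/2}$ and $\beta$ is of order $K^{-1}$. The critic is now the slow variable.

**Theorem 3 (Global convergence).** Suppose Assumption 4 holds. Run Algorithm 1 with Markovian sampling, one-hot features, $\theta_0=0$, $\omega_0=0$, $R_\omega\ge3H\sqrt S$ and the parameters (2). Suppose $K\ge mL$ and $\lambda=SA\lambda_0\le1$. Then for every schedule, with probability at least $1-\delta$,

$$\|V^*-V_{\pi_{\theta_K}}\|_\infty\le220A^3BH^2\iota\lambda_0=\widetilde{\mathcal O}\Big(A^5B^3H^5\Big(\frac1{\sqrt K}+\frac NK\Big)\Big).$$

Here $\widetilde{\mathcal O}$ hides only absolute constants and powers of $\iota$ and $\log(4H)$.

The two side conditions hold once $K^{-1/2}+N/K$ is below an inverse polynomial in $S,A,B,H,\iota$. This gives the following.

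**Corollary 3 (Global linear speedup).** Under arbitrary delays, A3C returns an $\epsilon$-optimal policy with probability $1-\delta$ using $\widetilde{\mathcal O}(\epsilon^{-2}/N+\epsilon^{-1})$ samples per worker on average. The constant is polynomial in $S,A,B,H$.

**Remark 2 (Optimality).** Take two states, two actions, reward $\mathbf 1\{s'=1\}$ and $\mathcal P(1|s,a)=\frac12\pm2\epsilon$, with the sign determined by the action. This is a two-armed bandit, so any algorithm needs $\Omega(\epsilon^{-2})$ samples in total (Mannor and Tsitsiklis, 2004). The term $\epsilon^{-2}/N$ is therefore unavoidable.

**Remark 3 (Removing ergodicity).** The proof of Theorem 3 does not use independence between a worker's two chains. If the critic also uses the actor's transition $\hat x$, only $\hat{\mathcal P}$ matters in Assumption 4. The theorem then holds for every finite MDP with $\eta>0$, with $t_{\rm hit}=H/\min_s\eta(s)$.

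## 5 Conclusions

A3C has linear speedup under Markovian sampling, even without a bound on delays. In the tabular case it attains the optimal dependence on $\epsilon$ and $N$, up to logarithms, for $N=\mathcal O(1/\epsilon)$. We have not optimized the polynomial factors in Theorem 3. We also do not prove the global rate $\epsilon^{-2}$ for general linear critics, or treat schedules that depend on the samples.

# Supplementary Material

The letter $C$ denotes a constant independent of $N$, $K$, $K_0$, $\lambda$, the step sizes and the schedule. Its value may change between lines.

## A Preliminary Lemmas

### A.1 Smoothness and geometric mixing

Put $f_i(z,y)=(\mathcal K_\theta^if(z,\cdot))(y)-\bar f(z)$ and $\varrho=\sqrt\rho$.

**Lemma 1.** Under Assumptions 1–3, the following hold on $\{z:\|\omega\|\le R_\omega+1\}$.

(a) The maps $\nabla J_\lambda$, $\omega^*_\theta$, $\nabla\omega^*_\theta$, $\bar f$ and $f(\cdot,y)$ are bounded and Lipschitz, uniformly in $y$.

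(b) $\bar f^\omega(z)=\mathbf A_\theta(\omega-\omega_\theta^*)$ and $\|\bar f^\theta(z)-\nabla J_\lambda(\theta)\|\le C_\psi(\|\omega-\omega^*_\theta\|+\epsilon_{\rm app})$.

(c) The map $f_i(\cdot,y)$ is bounded by $C\varrho^i$ and is $C\varrho^i$-Lipschitz.

*Proof.* (a) Call a map from $\mathbb R^d$ to a Banach space *regular* if it is bounded and has a bounded Lipschitz derivative. Regularity is preserved by products, and by inverses that are uniformly bounded.

Since $\nabla\pi_\theta=\pi_\theta\psi_\theta$, the policy is regular. So is $P_\theta$, viewed as an operator on bounded functions. Hence $d_\theta$ and $J$ are regular. Assumption 2 handles $\nabla R$.

For bounded $g$, put $\hat v=\sum_{t\ge0}(P_\theta^tg-\mu_\theta g)$. The equation $(I-P_\theta+\mathbf 1\eta)v=g$ has the solution $v=\hat v-\eta\hat v+\mu_\theta g$, with $\|v\|_\infty\le C\|g\|_\infty$. The solution is unique: for $g=0$, applying $\mu_\theta$ gives $\eta v=0$, so $v=P_\theta v$ is constant and hence zero.

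Thus $\mu_\theta=\eta(I-P_\theta+\mathbf 1\eta)^{-1}$ is regular, and so are $\mathbf A_\theta$, $\mathbf b_\theta$ and $\omega^*_\theta$. The maps $f$ and $\bar f$ are built from products of bounded Lipschitz maps.

(b) The identity follows from the definition of $\omega_\theta^*$. Let $g=\phi^\top\omega-V_{\pi_\theta}$. Since $\mathbb E[\psi_\theta(s,a)|s]=0$,

$$\bar f^\theta-\nabla J_\lambda=\gamma\,\mathbb E_{d_\theta\otimes\pi_\theta\otimes\mathcal P}[g(s')\psi_\theta(s,a)].$$

As $\gamma d_\theta P_\theta\le d_\theta$, its norm is at most $C_\psi\mathbb E_{d_\theta}|g|$, which gives the bound.

(c) Under i.i.d. sampling, $f_i=0$. Otherwise, let $\bar P_\theta=P_\theta-\mathbf 1\mu_\theta$. Then $f_i^\omega=\bar P_\theta^if_0^\omega$ and $\|\bar P_\theta^i\|\le C\rho^i$. Moreover,

$$\bar P_\theta^i-\bar P_{\theta'}^i=\sum_{j<i}\bar P_\theta^j(\bar P_\theta-\bar P_{\theta'})\bar P_{\theta'}^{i-1-j}$$

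has norm at most $Ci\rho^{i-1}\|\theta-\theta'\|\le C\varrho^i\|\theta-\theta'\|$. The same argument with the restart chain applies to $f_i^\theta$. ∎

### A.2 Softmax estimates

For $\vartheta,q\in\mathbb R^A$ and $\pi=\mathrm{softmax}(\vartheta)$, define

$$\Delta(\vartheta,q)=\max_aq_a-\langle\pi,q\rangle,\qquad h_a(\vartheta,q)=\pi_a(q_a-\langle\pi,q\rangle).$$

Then $h=-\nabla_\vartheta\Delta$ is linear in $q$, and $\Delta$ is $2$-Lipschitz in $q$ for the sup norm.

**Lemma 2.** We have $\|h(\vartheta,q)\|\le\|q\|_\infty$. If $\|\vartheta'-\vartheta\|\le1/40$, then $\pi'_a\le2\pi_a$ for all $a$, and

$$\Delta(\vartheta',q')\le2\Delta(\vartheta,q)+2\|q'-q\|_\infty,$$

$$\|h(\vartheta',q')-h(\vartheta,q)\|\le\tfrac1{10}\|h(\vartheta,q)\|+\|q'-q\|_\infty.$$

*Proof.* The norm $\|h\|_1$ is the mean absolute deviation of $q$ under $\pi$, so it is at most $\|q\|_\infty$. Next, $\pi'_a\le e^{1/20}\pi_a$. This gives the bound on $\Delta=\sum_a\pi_a(\max q-q_a)$.

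The derivative of $h_a$ in a direction $u$ is $h_a(u_a-\langle\pi,u\rangle)-\pi_a\langle h,u\rangle$. This vector has norm at most $3\|u\|\|h\|$. Grönwall's inequality gives $\|h(\vartheta',q)-h(\vartheta,q)\|\le(e^{3/40}-1)\|h(\vartheta,q)\|$. Linearity in $q$ finishes the proof. ∎

## B Proof of Main Theorems

### B.1 Proof of Theorems 1 and 2

Write

$$e_k=\omega_k-\omega^*_{\theta_k},\qquad \Sigma=\sum_{k<K}\mathbb E\big(\|e_k\|^2+\|\nabla J_\lambda(\theta_k)\|^2\big).$$

Since $K\Lambda\ge N$, we have $N\beta\le c_2$. Lemmas 3 and 4 below each provide a decomposition

$$G_k=\bar f(z_k)+M_k+\xi_k+U_k-U_{k+1},\tag{3}$$

in which $U_k$ is $\mathcal F_k$-measurable, $\mathbb E_kM_k=0$, $\|M_k\|+\|\xi_k\|\le C$ and $\|U_k\|\le CN$. We first bound $\Sigma$ in terms of

$$\mathcal Q=\sum_{k<K}\mathbb E\big(\|\xi_k\|^2+\beta^2\|U_k\|^2\big).$$

*Perturbed iterates.* Write $\omega_{k+1}=\omega_k+\beta G_k^\omega+\nu_k$, where the projection correction satisfies $\|\nu_k\|\le C\beta$. Define

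$$\tilde z_k=z_k+\Gamma U_k,\qquad\tilde e_k=\tilde\omega_k-\omega^*_{\tilde\theta_k},\qquad\tilde g_k=\nabla J_\lambda(\tilde\theta_k).$$

For small $c_2$, the point $\tilde z_k$ is within distance $1$ of both $z_k$ and $z_{k+1}$. By (3) and Lemma 1(a),

$$\tilde z_{k+1}=\tilde z_k+\Gamma\big(\bar f(\tilde z_k)+M_k+\tilde\xi_k\big)+(0,\nu_k),\qquad\|\tilde\xi_k\|\le\|\xi_k\|+C\beta\|U_k\|\le C.$$

If $\nu_k\ne0$, it is a negative multiple of $\omega_{k+1}$, and $\|\omega_{k+1}\|=R_\omega$. In that case

$$\langle\omega_{k+1},\tilde e_k\rangle\ge R_\omega^2-R_\omega(1+1/c_A)\ge0.$$

Hence $\langle\nu_k,\tilde e_k\rangle\le0$ always.

*Critic.* Expand $\omega^*_{\tilde\theta_{k+1}}$ to first order at $\tilde\theta_k$. By Lemma 1(a), the remainder is at most $C\alpha^2$. The terms linear in $M_k$ have conditional mean zero. Since $\|\tilde e_k\|\le C$ and $\|\tilde e_{k+1}-\tilde e_k\|\le C\beta$, Lemma 1(b) gives

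$$\mathbb E_k\|\tilde e_{k+1}\|^2\le(1-2c_A\beta)\|\tilde e_k\|^2+C\|\tilde e_k\|\Big(\beta\,\mathbb E_k\|\tilde\xi_k\|+\alpha\big(\|\tilde g_k\|+\|\tilde e_k\|+\epsilon_{\rm app}\big)\Big)+C\beta^2.$$

For small $c_1$, Young's inequality bounds the right side by

$$(1-c_A\beta)\|\tilde e_k\|^2+C\beta\big(c_1^2\|\tilde g_k\|^2+\epsilon_{\rm app}^2+\mathbb E_k\|\tilde\xi_k\|^2+\beta\big).$$

Put $\mathcal R=\beta^{-1}+\beta K+K\epsilon^2_{\rm app}+\mathcal Q$. Summing over $k$ yields

$$\sum_{k<K}\mathbb E\|\tilde e_k\|^2\le Cc_1^2\sum_{k<K}\mathbb E\|\tilde g_k\|^2+C\mathcal R.\tag{4}$$

*Actor.* Smoothness, Lemma 1(b) and Young's inequality give

$$\mathbb E_kJ_\lambda(\tilde\theta_{k+1})\ge J_\lambda(\tilde\theta_k)+\frac\alpha2\|\tilde g_k\|^2-C\alpha\big(\|\tilde e_k\|^2+\epsilon_{\rm app}^2+\mathbb E_k\|\tilde\xi_k\|^2+\alpha\big).$$

Since $J_\lambda\le1$ and $J_\lambda(\tilde\theta_0)\ge-C$, we obtain

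$$\sum_{k<K}\mathbb E\|\tilde g_k\|^2\le C\sum_{k<K}\mathbb E\|\tilde e_k\|^2+C\mathcal R/c_1.\tag{5}$$

Fix $c_1$ so small that the product of the coupling coefficients in (4) and (5) is at most $1/2$. Both sums are then $\mathcal O(\mathcal R)$. Passing from $\tilde z_k$ back to $z_k$ costs a factor $2$ and an additive $C\mathcal Q$. So, for a constant $C'$ independent of $c_2$,

$$\Sigma\le C'\big(\beta^{-1}+\beta K+K\epsilon_{\rm app}^2+\mathcal Q\big).\tag{6}$$

*Choice of decomposition.* If $\Lambda=(N/K)^{2/3}$, then $N^2\beta^2\le\Lambda$, and Lemma 3 gives $\mathcal Q\le CK\Lambda$.

Otherwise $\beta^2NK_0\le c_2^2$, and Lemma 4 gives

$$\mathcal Q\le C(\beta K+N)+Cc_2^2(\Sigma+K\epsilon^2_{\rm app}).$$

For small $c_2$, the term containing $\Sigma$ is absorbed into the left side of (6).

In both cases, $\beta^{-1}+\beta K+N=\mathcal O(\sqrt K+K\Lambda)$. Therefore $\Sigma/K=\mathcal O(K^{-1/2}+\Lambda+\epsilon_{\rm app}^2)$, which proves both theorems. ∎

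### B.2 Proof of Corollary 2

The $(s,a)$ coordinate of $\nabla J_\lambda$ is

$$d_\theta(s)\pi_\theta(a|s)\big(Q_{\pi_\theta}(s,a)-V_{\pi_\theta}(s)\big)+\lambda_0\big(1-A\pi_\theta(a|s)\big).$$

If $\|\nabla J_\lambda\|\le\lambda_0$, every advantage at $s$ is therefore at most $\lambda/(Sd_\theta(s))$. As in Agarwal et al. (2021), the performance difference identity and $d_\theta\ge\eta/H$ give $J^*-J(\theta)\le\lambda H\|d_{\pi^*}/\eta\|_\infty$. Otherwise, $J^*-J(\theta)\le2\le2\|\nabla J_\lambda\|^2/\lambda_0^2$. Average over $k$ and apply Theorem 2. ∎

### B.3 Proof of Theorem 3

Write $\pi_j=\pi_{\theta_j}$, and let $T_\pi$ be the Bellman operator of $\pi$. For $j\ge1$, let $Y_j=y_{j-1}^+$ be the local state of the worker that reads $z_j$. Let $Y_0$ be the initial local state of worker $1$. Let $\chi_j(s)$ and $\hat\chi_j(s)$ indicate that the first and second component of $Y_j$, respectively, equals $s$.

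Define the auxiliary sequence

$$\bar z_k=\Gamma\sum_{j<k}f(z_j,Y_j),$$

and put $q_j(s,a)=\sum_{s'}\mathcal P(s'|s,a)\big(r(s,a,s')+\gamma\omega_j(s')\big)$. Computing $f$ for the softmax actor and one-hot critic gives

$$\bar\theta_{j+1}(s,\cdot)=\bar\theta_j(s,\cdot)+\alpha\Big[\hat\chi_j(s)\,h\big(\theta_j(s,\cdot),q_j(s,\cdot)\big)+\lambda_0\big(\mathbf 1-A\pi_j(\cdot|s)\big)\Big],\tag{7}$$

$$\bar\omega_{j+1}(s)=\big(1-\beta\chi_j(s)\big)\bar\omega_j(s)+\beta\chi_j(s)\big(T_{\pi_j}\omega_j+\bar\omega_j-\omega_j\big)(s).\tag{8}$$

These recursions contain no delays. From (2) and $L\le W\le K$, we have

$$6HL\alpha=\frac1{40A},\qquad 2HL\beta\le\min\Big\{\frac14,\frac{\lambda_0}3\Big\},\qquad\lambda_0=\frac{480A^2HL\iota}{W}\ge\frac{30H}K.\tag{9}$$

We work on the event of Lemma 5, where $\|\omega_j\|_\infty\le2H$ and $\|\omega_j-\bar\omega_j\|_\infty\le\lambda_0/3$. Put $\Delta_j(s)=\Delta(\theta_j(s,\cdot),q_j(s,\cdot))$ and

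$$X_k=\max_{k\le j\le K}\max\big\{\|\omega_j-V^*\|_\infty,\ \|\Delta_j\|_\infty\big\},\qquad\epsilon_0=11A^3B\iota\lambda_0.$$

Then $X_0\le4H$. The Bellman optimality operator is a $\gamma$-contraction, and it maps $\omega_j$ to $T_{\pi_j}\omega_j+\Delta_j$. Hence

$$\|T_{\pi_j}\omega_j-V^*\|_\infty\le\gamma\|\omega_j-V^*\|_\infty+\|\Delta_j\|_\infty.\tag{10}$$

In particular, $\|T_{\pi_j}\omega_j-\omega_j\|_\infty\le3X_k$ for $j\ge k$. Lemma 6 therefore gives

$$\|\Delta_j\|_\infty\le36\beta WX_k+\epsilon_0=\frac{X_k}{4H}+\epsilon_0\qquad(j\ge k+W).\tag{11}$$

Let $j\ge k+(1+m_2)W$, and unroll (8) from time $k+W$ to time $j$. The result is a convex combination of the starting value and the targets in (8). By Lemma 5(a), each coordinate is updated at least $m_2W/B$ times. The starting value thus has weight at most $e^{-\beta m_2W/B}\le1/(4H)$. Using (10) and (11) for the targets,

$$\|\omega_j-V^*\|_\infty\le\frac{X_k+\lambda_0/3}{4H}+\Big(\gamma+\frac1{4H}\Big)X_k+\epsilon_0+\frac{2\lambda_0}3\le\Big(1-\frac1{2H}\Big)X_k+2\epsilon_0.$$

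Together with (11), this shows

$$X_{k+(1+m_2)W}\le\Big(1-\frac1{2H}\Big)X_k+2\epsilon_0.$$

Since $mW\le K$, we can iterate $m_1$ times. This gives $X_K\le4He^{-\iota}+4H\epsilon_0\le5H\epsilon_0$, where the last step uses (9). Finally,

$$\|V^*-V_{\pi_K}\|_\infty\le\|V^*-\omega_K\|_\infty+H\|T_{\pi_K}\omega_K-\omega_K\|_\infty\le4HX_K\le20H^2\epsilon_0.$$

The stated order follows from (9) and $W\ge K/(2m)$. ∎

## C Supporting Lemmas

### C.1 Supporting lemmas for Theorems 1 and 2

In this subsection $\alpha\le\beta\le1/N$. We have $\|G_k\|\le C$ and $\|z_{k+1}-z_k\|\le C\beta$.

**Lemma 3 (Arbitrary delays).** There is a decomposition (3) with $\mathcal Q\le CN^2\beta^2K$.

*Proof.* By Lemma 1(c), $u=\sum_{i\ge0}f_i$ is bounded and Lipschitz in $z$. Define

$$\Phi(z;z',y)=f(z',y)+(\mathcal K_{\theta'}u(z,\cdot))(y).$$

This function is bounded and Lipschitz in $z$. It satisfies $\Phi(z;z,y)=\bar f(z)+u(z,y)$.

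After $k$ updates, let $z_k^n$ be the parameters last read by worker $n$, and let $y_k^n$ be its local state at that read. Set

$$U_k=\sum_{n=1}^N\Phi(z_k;z^n_k,y_k^n).$$

At update $k$, the pair of worker $n_k$ changes from $(z_{\sigma(k)},y_k)$ to $(z_{k+1},y_k^+)$. Every other summand changes by at most $C\beta$. Hence

$$U_{k+1}-U_k=\bar f(z_k)+u(z_k,y_k^+)-\Phi(z_k;z_{\sigma(k)},y_k)+\xi_k,\qquad\|\xi_k\|\le CN\beta.$$

The variable $M_k=G_k+u(z_k,y_k^+)-\Phi(z_k;z_{\sigma(k)},y_k)$ is bounded and has conditional mean zero. This gives (3), and $\|U_k\|\le CN$ gives the bound on $\mathcal Q$. ∎

**Lemma 4 (Bounded delays).** If $\beta^2NK_0$ is below a sufficiently small constant, there is a decomposition (3) with

$$\mathcal Q\le C(\beta K+N)+C\beta^2NK_0\big(\Sigma+K\epsilon^2_{\rm app}\big).$$

*Proof.* *Step 1: expansion along one worker's history.* Define

$$D_k^0=G_k-f(z_{\sigma(k)},y_k),\qquad D_k^i=f_{i-1}(z_{\sigma(k)},y_k^+)-f_i(z_{\sigma(k)},y_k)\quad(i\ge1).$$

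Then $\mathbb E_kD_k^i=0$ and $\|D^i_k\|\le C\varrho^i$.

Let $k=k_0>k_1>\dots>k_{t(k)}$ list the updates of worker $n_k$ up to $k$, and put $\ell_k=\|z_k-z_{\sigma(k)}\|$. For $i<t(k)$, we have $y_{k_i}=y^+_{k_{i+1}}$ and $\sigma(k_i)=k_{i+1}+1$. So Lemma 1(c) gives

$$\big\|f_i(z_{\sigma(k_i)},y_{k_i})-D^{i+1}_{k_{i+1}}-f_{i+1}(z_{\sigma(k_{i+1})},y_{k_{i+1}})\big\|\le C\varrho^i(\ell_{k_{i+1}}+\beta).$$

Start from $G_k=\bar f(z_{\sigma(k)})+D_k^0+f_0(z_{\sigma(k)},y_k)$ and apply this estimate repeatedly. We obtain $G_k=\bar f(z_k)+\zeta_k+\xi_k$, where

$$\zeta_k=\sum_{i=0}^{t(k)}D^i_{k_i},\qquad\|\xi_k\|\le C\Big(\sum_{i=0}^{t(k)}\varrho^i\ell_{k_i}+\beta+\varrho^{t(k)}\Big).$$

Also $\|\xi_k\|\le C$, because $G_k$, $\bar f$ and $\zeta_k$ are bounded.

For fixed $i$, the map $k\mapsto k_i$ is injective. Each value of $t(k)$ occurs at most $N$ times. By Cauchy–Schwarz,

$$\sum_{k<K}\mathbb E\|\xi_k\|^2\le C\Big(\sum_{k<K}\mathbb E\ell_k^2+\beta^2K+N\Big).\tag{12}$$

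For a deterministic index set $I$, Minkowski's inequality in $i$ and orthogonality of martingale differences give

$$\mathbb E\Big\|\sum_{k\in I}\zeta_k\Big\|^2\le\Big(\sum_{i\ge0}C\varrho^i\sqrt{|I|}\Big)^2\le C|I|.\tag{13}$$

*Step 2: the telescoping term.* Set $M_k=\sum_{i\ge0}D_k^i$ and $U_k=\sum_{j<k}(M_j-\zeta_j)$. Then identity (3) holds. Let $l(j,k)$ count the updates of worker $n_j$ strictly between $j$ and $k$. Cancelling terms gives

$$U_k=\sum_{j<k}\ \sum_{i>l(j,k)}D_j^i.$$

The inner sums are martingale differences bounded by $C\varrho^{l(j,k)}$. For fixed $k$, each value of $l(j,k)$ occurs at most $N$ times. Hence $\|U_k\|\le CN$ and $\mathbb E\|U_k\|^2\le CN$. The $U_k$ therefore contribute at most $C\beta^2NK\le C\beta K$ to $\mathcal Q$.

*Step 3: the lags.* For small $\beta$, the projection at update $j$ can be active only if $\|\omega_j\|\ge R_\omega-\frac12$. This forces $\|e_j\|\ge\frac12$, so $\|\nu_j\|\le C\beta\|e_j\|$ always. Summing the updates over $[\sigma(k),k)$ and using (13) and Lemma 1(b),

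$$\mathbb E\ell_k^2\le C\beta^2\tau_k+C\beta^2\tau_k\sum_{j=\sigma(k)}^{k-1}\mathbb E\big(\|\nabla J_\lambda(\theta_j)\|^2+\|e_j\|^2+\epsilon_{\rm app}^2+\|\xi_j\|^2\big).$$

The intervals $[\sigma(k),k)$ of one worker are disjoint. Thus each $j$ lies in at most $N$ intervals, and $\sum_k\tau_k\le NK$. It follows that

$$\sum_{k<K}\mathbb E\ell_k^2\le C\beta^2NK+C\beta^2NK_0\Big(\Sigma+K\epsilon^2_{\rm app}+\sum_{k<K}\mathbb E\|\xi_k\|^2\Big).$$

Insert this into (12) and absorb the last sum into the left side. ∎

### C.2 Supporting lemmas for Theorem 3

**Lemma 5 (Coverage and tracking).** In the setting of Theorem 3, the following hold together with probability at least $1-\delta$.

(a) For every state $s$ and every interval $I\subset[0,K)$ of $L$ integers,

$$\sum_{j\in I}\chi_j(s)\ge L/B\qquad\text{and}\qquad\sum_{j\in I}\hat\chi_j(s)\ge L/B.$$

(b) The projection is never active and $\|G_k\|_\infty\le4H$ for $k<K$. For all $k\le K$,

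$$\|\theta_k-\bar\theta_k\|_\infty\le2HL\alpha,\qquad\|\omega_k-\bar\omega_k\|_\infty\le2HL\beta,\qquad\|\omega_k\|_\infty\le2H.$$

*Proof.* Consider a martingale that starts at zero and has $K$ increments bounded by $b$. By the maximal Azuma–Hoeffding inequality, it stays within $b\sqrt{2K\iota}$ of zero except with probability $2e^{-\iota}$. We apply this to $SA+3S\le4SA$ martingales, so the total failure probability is at most $\delta$.

(a) Fix $s$ and write $t=t_{\rm hit}$. Let $w(s')\in[0,t]$ be the expected hitting time of $s$ from $s'$, under a deterministic policy that maximizes $\sum_{s'}w(s')$. Then for all $s'$ and $a$,

$$\sum_{s''}\mathcal P(s''|s',a)w(s'')\le w(s')-1+(t+1)\mathbf 1\{s'=s\}.\tag{14}$$

For $s'=s$ this is immediate. If it failed at some $s'\ne s$, switching to action $a$ at $s'$ would increase $w(s')$ and decrease no other entry. This is the usual policy improvement step, and it contradicts maximality.

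The sum of $w$ over the workers' critic states lies in $[0,Nt]$. Inequality (14) bounds its conditional drift at each update, whichever policy the worker uses. Its martingale increments are bounded by $t$. If $n_I$ updates in $I$ start from critic state $s$, then

$$-Nt\le-L+(t+1)n_I+2t\sqrt{2K\iota}.$$

Apart from the first update of each worker in $I$, the updates $k\in I$ have distinct indices $\sigma(k)\in I$ and satisfy $y_k=Y_{\sigma(k)}$. Therefore

$$\sum_{j\in I}\chi_j(s)\ge n_I-N\ge\frac{2L}B-2N-2\sqrt{2K\iota}\ge\frac LB.$$

The argument for $\hat\chi$ is the same, with $\hat{\mathcal P}$ in place of $\mathcal P$.

(b) If $\|\omega\|_\infty\le2H$, then $|\hat\delta|\le4H-1$. Since $\lambda\le1$, every coordinate of the increment is then bounded by $4H$. Apply the martingale bound, with $b=8H$, to each coordinate of

$$\sum_{j<k}(G_j-\mathbb E_jG_j)\,\mathbf 1\{\|\omega_{\sigma(j)}\|_\infty\le2H\}.$$

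We prove (b), together with $\|\bar\omega_k\|_\infty\le3H/2$, by induction on $k$. The case $k=0$ is trivial. Suppose the bounds hold for all earlier iterates. Then all indicators above equal one. Also $\|\omega_{k-1}+\beta G_{k-1}^\omega\|_\infty\le3H$, so the projection is inactive.

Compare the sums $\sum_{j<k}f(z_{\sigma(j)},y_j)$ and $\sum_{j<k}f(z_j,Y_j)$. Their terms cancel except for the following:

- at most $N$ terms of the first sum with $\sigma(j)=0$;
- the term $j=0$ of the second sum;
- at most $N-1$ terms of the second sum whose reads have not yet produced an update.

Each coordinate of $\Gamma^{-1}(z_k-\bar z_k)$ is therefore at most $8H(\sqrt{2K\iota}+N)\le2HL$ in absolute value.

By (9), the target in (8) at time $k-1$ is bounded by $1+\gamma(\frac{3H}2+\frac14)+\frac14\le\frac{3H}2$. Hence $\|\bar\omega_k\|_\infty\le3H/2$ and $\|\omega_k\|_\infty\le2H$. ∎

**Lemma 6 (The actor is nearly greedy).** On the event of Lemma 5, for $W\le k\le K$,

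$$\|\Delta_k\|_\infty\le12Z+11A^3B\iota\lambda_0,\qquad\text{where }Z=\beta\sum_{j=k-W}^{k-1}\|T_{\pi_j}\omega_j-\omega_j\|_\infty.$$

*Proof.* Fix a state and drop it from the notation. Let $\vartheta_j$ and $\bar\vartheta_j$ be the corresponding rows of $\theta_j$ and $\bar\theta_j$. Define $\bar q_j$ like $q_j$, with $\bar\omega_j$ in place of $\omega_j$.

We have $\|q_j\|_\infty\le2H$, $\|\bar q_j-q_j\|_\infty\le\lambda_0/3$ and $A\lambda_0\le1$. By (8), the total sup-norm variation of $\bar q_j$ on $[k-W,k]$ is at most $Z$. For $|i-j|\le L$, Lemma 5(b) and (9) give

$$\|\vartheta_j-\vartheta_i\|,\ \|\bar\vartheta_j-\vartheta_i\|\le\tfrac1{40},\qquad\|q_j-q_i\|_\infty,\ \|\bar q_j-q_i\|_\infty\le\lambda_0.\tag{15}$$

*Step 1: the logits stay in a short interval.* The coordinates of $\vartheta_j$ sum to zero, as do those of $\bar\vartheta_j$, because this holds for every increment. Hence $\pi_j(a)\le e^{\vartheta_j(a)}\le2e^{\bar\vartheta_j(a)}$. Coordinate $a$ of the bracket in (7) is at least

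$$\lambda_0-5H\pi_j(a)\ge\lambda_0-10He^{\bar\vartheta_j(a)}.$$

So $\bar\vartheta_j(a)$ cannot decrease while it is below $-\log(10H/\lambda_0)$. It starts at $0$ and moves by at most $1$ per step. By (9),

$$\bar\vartheta_j(a)\ge-1-\log(10H/\lambda_0)\ge-\iota.$$

Since the coordinates sum to zero, each stays in $[-\iota,(A-1)\iota]$.

*Step 2: the gap becomes small at some time.* We claim that some $j_*\in[k-W,k)$ satisfies

$$\Delta_{j_*}\le2Z+2\lambda_0+2AB\lambda_0.\tag{16}$$

Suppose not, and let $a_*$ maximize $q_{k-W}$. Throughout the window, $\|q_j-q_{k-W}\|_\infty\le Z+\lambda_0$. Therefore

$$h_{a_*}(\vartheta_j,q_j)\ge\pi_j(a_*)(\Delta_j-2Z-2\lambda_0)\ge2AB\lambda_0\,\pi_j(a_*).$$

Split the window into blocks of length $L$. On one block, let $\underline\pi$ be the minimum of $\pi_j(a_*)$. By (15) and Lemma 2, the maximum is at most $2\underline\pi$. By Lemma 5(a),

$$\sum_{j\in\text{block}}\big[\hat\chi_jh_{a_*}(\vartheta_j,q_j)-A\lambda_0\pi_j(a_*)\big]\ge\frac LB\cdot2AB\lambda_0\underline\pi-2LA\lambda_0\underline\pi=0.$$

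By (7), $\bar\vartheta(a_*)$ then grows by at least $\alpha\lambda_0W=2A\iota$ over the window. This contradicts Step 1 and proves (16).

*Step 3: the gap stays small.* Let $\bar\Delta_j=\Delta(\bar\vartheta_j,\bar q_j)$. Split $[j_*,k)$ into blocks of length $L$, followed by at most one shorter block.

Consider a block starting at $i$, and put $v=\|h(\vartheta_i,q_i)\|\le2H$. For $j$ in this block, the mean value theorem gives a point $\vartheta'$ between $\bar\vartheta_j$ and $\bar\vartheta_{j+1}$ such that

$$\bar\Delta_{j+1}-\bar\Delta_j\le2\|\bar q_{j+1}-\bar q_j\|_\infty-\langle h',\bar\vartheta_{j+1}-\bar\vartheta_j\rangle,\qquad h'=h(\vartheta',\bar q_j).$$

By (15) and Lemma 2, both $h'$ and $h(\vartheta_j,q_j)$ are within $b=v/10+\lambda_0$ of $h(\vartheta_i,q_i)$. Thus

$$\langle h',h(\vartheta_j,q_j)\rangle\ge v^2-2vb-b^2\ge\tfrac12v^2-3b^2\ge0.44v^2-6\lambda_0^2.$$

Also $\|h'\|\le1.1v+\lambda_0$ and $\|\mathbf 1-A\pi_j\|\le A$. Since $6+A\le2A^2$, (7) yields

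$$-\langle h',\bar\vartheta_{j+1}-\bar\vartheta_j\rangle\le\alpha\big(-0.44\hat\chi_jv^2+1.1A\lambda_0v+2A^2\lambda_0^2\big).\tag{17}$$

By Lemma 5(a), the sum of (17) over a full block is at most

$$\alpha L\big(-0.44v^2/B+1.1A\lambda_0v+2A^2\lambda_0^2\big)\le2\alpha LA^2B\lambda_0^2,$$

where we maximized over $v$ and used $B\ge2$. All full blocks together contribute at most $2\alpha WA^2B\lambda_0^2=4A^3B\iota\lambda_0$. The shorter block contributes at most $\alpha L(2.2AH+2A)\lambda_0\le\lambda_0$. Hence

$$\bar\Delta_k\le\bar\Delta_{j_*}+2Z+\lambda_0+4A^3B\iota\lambda_0.$$

Lemma 2 gives $\bar\Delta_{j_*}\le2\Delta_{j_*}+\lambda_0$ and $\Delta_k\le2\bar\Delta_k+\lambda_0$. Combining these bounds with (16),

$$\Delta_k\le12Z+(13+8AB+8A^3B\iota)\lambda_0\le12Z+11A^3B\iota\lambda_0,$$

because $A,B\ge2$ and $\iota\ge1$. ∎
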